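# Privacy and Precision in Functional Linear Regression: Minimax Rates at Every Level of Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what differentially private functional linear regression gains from measuring the curves more precisely. Each of $n$ curves is observed at $m$ random times, with errors of standard deviation $\sigma\in[0,1]$, and the estimator must satisfy $\rho$-zero concentrated differential privacy. We determine the minimax prediction risk up to logarithmic factors, simultaneously in $n$, $m$, $\sigma$ and $\rho$, for both known and unknown covariance.

The answer is governed by the rare subjects whose sampling times nearly coincide. Without privacy, these clusters can make exact measurements polynomially more informative than noisy ones. The exponent of the rate then improves in steps with $m$, and an unknown covariance costs exactly one measurement per curve. Privacy limits the weight that a rare subject can carry, and for bounded $m$ a small budget removes the entire gain. For some eigenvalue decays there is also an intermediate phase, in which the risk is neither the non-private rate nor a function of $\rho n^2$.

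## 1 Introduction

Many studies record a few values of an individual's trajectory and relate the trajectory to an outcome. Such records are sensitive, and differential privacy (DP) [Dwork et al., 2006] is the standard way to limit what a fitted model reveals about them. Planning a study then involves four quantities: the number of subjects, the number of measurements per subject, the precision of each measurement, and the privacy budget.

Li and Cai [2025] studied three of these for functional linear regression (FLR). They bounded the risk by a sum of statistical, privacy and discretization errors, and drew the resulting phase diagram. The measurement error enters their bound only through constants, as it does in the non-private minimax theory of Yan and Yao [2026a]. However, the sparse records in Li and Cai's wheat example are subsampled near-infrared spectra, for which one expects very small reading errors. What is a precise instrument worth, and is it still worth anything under privacy?

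One might expect it to be worth little. With three points per curve, the randomness of the sampling times already acts like noise of constant size. This reasoning overlooks the few subjects who happen to be measured at nearly equal times. Differencing their values removes most of the low-frequency variation of the curve and exposes the high frequencies that determine the rate. Two difficulties arise in making use of them.

- *Information is spread very unevenly over subjects.* Tighter clusters are more informative but rarer, and a private estimator cannot lean heavily on a few records. Fisher information alone therefore does not determine the risk.
- *The covariance must be learned from the same points.* A tight cluster says little about the dependence between distant times, which is needed to recover the slope.

### 1.1 Problem Formulation

Let $\mathbb T=\mathbb R/\mathbb Z$. We observe $n$ independent copies of the record $((t_l,z_l)_{l\le m},y)$, where

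$$y=\int_{\mathbb T}X(t)\beta(t)\,dt+\varepsilon,\qquad z_l=X(t_l)+\sigma\xi_l. \tag{1}$$

Here $X$ is a continuous centered Gaussian process with covariance operator $\Sigma$, the times $t_l$ are uniform on $\mathbb T$, and $\varepsilon,\xi_l$ are standard normal. All of these are independent.

Write $e_j(t)=e^{2\pi\mathrm ijt}$, $f_j=\int f\bar e_j$ and $\|f\|_a^2=\sum_{j\in\mathbb Z}(1+|j|)^a|f_j|^2$. Define $\Sigma_0e_j=(1+|j|)^{-\gamma}e_j$.

**Assumption 1.1.** For fixed $\gamma>1$, $\alpha>1$, $L\ge2$ and $R>0$,
$$L^{-1}\Sigma_0\preceq\Sigma\preceq L\Sigma_0,\qquad \|\beta\|_\alpha\le R.$$

This implies the conditions under which Li and Cai draw their phase diagram. It does not require stationarity or known eigenfunctions. We put $r=\gamma+\alpha$. The loss is the excess prediction risk $\langle\hat\beta-\beta,\Sigma(\hat\beta-\beta)\rangle$, which is equivalent to $\|\hat\beta-\beta\|_{-\gamma}^2$.

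**Definition 1.2** ($\rho$-zCDP [Bun and Steinke, 2016])**.** An algorithm is $\rho$-zCDP if, whenever one record is replaced, the Rényi divergence of each order $a>1$ between the two output laws is at most $a\rho$.

We take $\rho\in[n^{-2},1]$, and write $\rho=\infty$ when privacy is not required. We consider two problems and attach to each an *effective number of points* $M\ge1$.

- *Unknown covariance:* the minimax risk is $\inf_{\hat\beta}\sup_{\Sigma,\beta}$ of the expected loss, and $M=m-1$.
- *Known covariance:* it is $\sup_\Sigma\inf_{\hat\beta}\sup_\beta$ of the expected loss, and $M=m$.

The infima run over $\rho$-zCDP estimators. Either risk is denoted by $\mathcal R$.

### 1.2 Our Contribution

Theorems 3.2 and 3.4 determine $\mathcal R$ up to logarithmic factors for all $n,m,\sigma,\rho$. The rate depends on $m$ only through $M$, which is the sense in which an unknown covariance costs one measurement.

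The result improves on known rates even without privacy. With exact measurements the rate is
$$n^{-\frac r{r+1}}+(nm^\nu)^{-\frac r{r+1+\nu}},\qquad \nu=\min_{k\in\{1,\dots,M\}}\max(k,\gamma+1-k). \tag{2}$$
This holds up to constants when $\gamma$ is not an integer. The minimax rate for noisy measurements has $(nm)^{-r/(r+1+\gamma)}$ as its second term [Yan and Yao, 2026a]. Since $\nu<\gamma$ whenever $\gamma>2$ and $M\ge2$, the exponent improves even for fixed $m$.

With privacy and bounded $m$, the risk always contains the term $(\rho n^2)^{-r/(r+2+\gamma)}$, whatever the value of $\sigma$. Table 1 illustrates both effects.

| | $m=2$ | $m=3$ | fixed $m\ge4$ |
|---|---|---|---|
| $\sigma=1$, no privacy | $n^{-8/15}$ | $n^{-8/15}$ | $n^{-8/15}$ |
| $\sigma=0$, no privacy | $n^{-8/15}$ | $n^{-8/14}$ | $n^{-8/13}$ |
| any $\sigma$, $\rho\le n^{-14/15}$ | $(\rho n^2)^{-1/2}$ | $(\rho n^2)^{-1/2}$ | $(\rho n^2)^{-1/2}$ |

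Table 1: Minimax rates up to logarithms for $\gamma=6$, $\alpha=2$ and unknown covariance.

### 1.3 Related Work

**Functional linear regression.** Pooling products of distinct measurements across subjects goes back to Yao et al. [2005]. Yan and Yao [2026a] obtained the non-private minimax rate for noisy discrete observations, under weaker distributional assumptions than ours. Yan and Yao [2026b] attained it by principal components and describe related results of Cai and Li for trigonometric eigenfunctions. Our formula reduces to that rate at $\sigma=1$, $\rho=\infty$.

**Private functional data analysis.** In our setting, the bound of Li and Cai [2025] is $n^{-r/(r+1)}+(\rho n^2)^{-r/(r+2)}+m^{-r/\gamma}$ up to logarithms, which does not vanish for fixed $m$. We keep their architecture of basis truncation followed by preconditioned noisy gradient descent. Xue et al. [2024] and Cai et al. [2024] treat private estimation of a mean function from noisy discrete observations.

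**Private information bounds.** Duchi and Ruan [2024] showed that under local privacy the first absolute moment of the score replaces Fisher information. Chen et al. [2025] developed this principle for finite-dimensional regression, including under central DP. Our lower bound combines it with the score attack [Cai et al., 2023] and the van Trees argument [Gill and Levit, 1995].

**Nearby design points.** Subtracting a local interpolant is classical in variance estimation [Gasser et al., 1986] and is used to accelerate Monte Carlo integration [Leluc et al., 2025]. The value of close pairs for covariance estimation is familiar in spatial statistics [Stein, 1999]. Our contribution is to identify the optimal clusters for FLR at each privacy budget, and to show that no other use of the data does better.

### 1.4 Organization of the Paper

Section 2 defines the rate and constructs estimates of the Fourier scores of a single curve. Section 3 gives the algorithm, the matching bounds and the phase diagram. Section 4 discusses limitations. All proofs are in Appendices A–C.

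**Notation.** The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\gamma,\alpha,L,R$. We assume that $n$ exceeds such a constant, and write $\ell=\log n$. The Euclidean norm is $|\cdot|$, and $\mathbf t=(t_1,\dots,t_m)$.

## 2 Estimating Fourier Scores from Clusters

### 2.1 Cluster Shapes and the Rate

Put
$$s=\frac{\gamma-1}2,\qquad q=\min(\lceil s\rceil,M-1),\qquad \theta=\min(1,s-q+1).$$
The number $s$ is the smoothness of the paths. A cluster will consist of one sampling time and $q$ neighbours at distances of order $D_1,\dots,D_q$. The *shapes* relevant at frequency $p>0$ are
$$\mathcal D_p=\Big\{D:\ \frac1{\max(p,M)}\le D_1\le\dots\le D_q\le\frac1M\Big\}.$$
Define
$$N(D)=M^{q+1}D_1\cdots D_q,\qquad V(D)=(D_1\cdots D_{q-1}D_q^{\theta})^2.$$
When $q=0$ there is a single empty shape, with $N=V=1$.

Roughly, $N(D)$ is the expected number of clusters of shape $D$ on one curve. The quantity $V(D)$ is the variance that remains when $X$ is extrapolated from the neighbours. Set
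$$A(p)=\frac pn+\frac{p^2}{\rho n^2},\qquad \mathcal E(p,D)=\frac{p^\gamma\{V(D)+\sigma^2\}}{N(D)}\left(A(p)+\frac{p^2}{\rho n^2N(D)}\right),$$
$$\mathcal E(p)=A(p)+\min_{D\in\mathcal D_p}\mathcal E(p,D). \tag{3}$$
Here $A(p)$ is the error of estimating $p$ coefficients from complete curves. The last term of $\mathcal E(p,D)$ is the extra price of privacy for relying on rare clusters.

**Lemma 2.1.** *For $0<P\le p$,*
$$(P/p)^{\gamma+2}\mathcal E(p)\le\mathcal E(P)\le(P/p)\mathcal E(p).$$
*The equation*
$$\mathcal E(p_*)=p_*^{-r} \tag{4}$$
*has a unique solution. It satisfies $c\le p_*\le n$ and $p_*^{-r}\gtrsim1/n$. For $p\le M$ we have $\mathcal E(p)\asymp A(p)(1+\sigma^2p^\gamma/M)$.*

We will show that the minimax rate is $p_*^{-r}$.

### 2.2 Unbiased Score Estimates

Fix a large constant $B$ and a power of two $P_0\ge4B^{\lceil s\rceil}$. Divide the frequencies into the blocks $\mathcal J_1=\{|j|<P_0\}$ and $\mathcal J_P=\{P\le|j|<2P\}$, for $P=P_0,2P_0,4P_0,\dots$. For $j\in\mathcal J_1$ let $U_j=z_1\bar e_j(t_1)$.

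For $P\ge P_0$, let $D\in\mathcal D_P$ minimize $\mathcal E(P,D)$, and put
$$h_i=B^{i-1}\min\{\max(D_i,1/P),1/P_0\},\qquad \mu=\min(M,P),\qquad G=\min(\lfloor M/\mu\rfloor,\lceil P^\gamma\rceil).$$
Fix $G$ disjoint groups of $\mu$ indices in $\{1,\dots,M\}$. A *cluster* is a tuple $\mathbf l=(l_0,\dots,l_q)$ of distinct indices from one group such that
$$d_i:=(t_{l_i}-t_{l_0})\bmod1\in[h_i,2h_i],\qquad i=1,\dots,q.$$
The expected number of clusters in a group is $\bar N=\mu(\mu-1)\cdots(\mu-q)\,h_1\cdots h_q$. The residual of a cluster is the error of Lagrange extrapolation,
$$\operatorname{res}_{\mathbf l}(z)=z_{l_0}-\sum_{i=1}^q\lambda_iz_{l_i},\qquad \lambda_i=\prod_{1\le k\le q,\ k\ne i}\frac{d_k}{d_k-d_i}.$$
Since $d_{i+1}\ge Bd_i/2$, we can choose $B$ so that $|\lambda_1-1|+\sum_{i\ge2}|\lambda_i|\le1/4$ whenever $q\geq1$.

Let $\kappa_j=1-\mathbb E\sum_i\lambda_ie_j(d_i)$, where the $d_i$ are independent and uniform on their intervals. For $j\in\mathcal J_P$ we have $|\mathbb Ee_j(d_1)|\le1/(\pi|j|h_1)\le1/\pi$, so $|\kappa_j|\ge2/5$. When $q=0$, $\kappa_j=1$. Define
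$$U_j=\frac1{G\bar N\kappa_j}\sum_{\text{clusters }\mathbf l}\operatorname{res}_{\mathbf l}(z)\,\bar e_j(t_{l_0}),\qquad U^P=\sum_{j\in\mathcal J_P}U_je_j. \tag{5}$$
The function $U^P$ is real. Its average size and its largest likely size are described by
$$v(P)=P+\frac{P^{\gamma+1}\{V(D)+\sigma^2\}}{N(D)},\qquad w(P)=v(P)+\frac{P^{\gamma+1}\{V(D)+\sigma^2\}}{N(D)^2},$$
with $v(1)=w(1)=1$. By construction,
$$\frac{v(P)}n+\frac{Pw(P)}{\rho n^2}\le\mathcal E(P). \tag{6}$$

**Proposition 2.2.** *For every block with $P\le n$:*

1. *$\mathbb E[U_j\mid X]=X_j$.*
2. *$\mathbb E\|U^P\|_\gamma^2\lesssim\ell\,v(P)$. The factor $\ell$ can be dropped unless $\gamma$ is an odd integer.*
3. *$\|U^P\|_\gamma^2\le C\ell^{2q+4}w(P)$ with probability at least $1-n^{-5}$.*

## 3 Differentially Private Regression at Every Noise Level

Let $p$ be the smallest power of two that is at least $\max(p_*,P_0)$. Let $\Pi$ be the projection onto the frequencies $|j|<p$, and let $J$ be the number of blocks that they form. Let $\mathcal K$ be the set of real functions $b=\Pi b$ with $\|b\|_\alpha\le R$.

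> **Algorithm 1** Private Gradient Descent with Cluster Scores
>
> **Input:** the $n$ records and the budget $\rho$.
>
> Set $T=\lceil L^2\ell\rceil$, $b_0=0$ and $c_P^2=C\ell^{2q+5}w(P)$. Fix disjoint batches of sizes $n_k=\lfloor n/\{2(T-k+1)^2\}\rfloor$, $k=1,\dots,T$.
>
> **For** $k=1,\dots,T$:
>
> 1. For each record in batch $k$, put $Y=y-z_mb_{k-1}(t_m)$ if $\Sigma$ is unknown, and $Y=y$ if it is known.
> 2. For each block, clip $YU^P$ to $\|\cdot\|_\gamma$-norm at most $c_P$ and average over the batch. Add Gaussian noise of variance $2Jc_P^2/(\rho n_k^2)$ to each coordinate in a real $\|\cdot\|_\gamma$-orthonormal basis of the block.
> 3. Let $H_k$ be the sum of the results over the blocks. If $\Sigma$ is known, subtract $\Pi\Sigma b_{k-1}$ from $H_k$.
> 4. Let $b_k$ be the $\|\cdot\|_{-\gamma}$-projection of $b_{k-1}+L^{-1}\Sigma_0^{-1}H_k$ onto $\mathcal K$.
>
> **Return** $\hat\beta=b_T$. If $\rho=\infty$, omit the clipping and the noise.

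When $\Sigma$ is unknown, the last measurement serves as a one-point quadrature for $\int Xb_{k-1}$. Only the other $m-1$ measurements form clusters.

**Proposition 3.1.** *Algorithm 1 is $\rho$-zCDP.*

**Theorem 3.2.** *Under Assumption 1.1, for all $M\ge1$ and $\sigma\in[0,1]$, Algorithm 1 satisfies*
$$\mathbb E\langle\hat\beta-\beta,\Sigma(\hat\beta-\beta)\rangle\lesssim p_*^{-r}(\log n)^{2q+6}.$$
*The logarithm can be dropped if $\rho=\infty$ and $\gamma$ is not an odd integer.*

A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [Bun and Steinke, 2016], which gives the following version.

**Corollary 3.3.** *Let $\epsilon\le1$ and $\delta\le1/e$, and suppose $\rho=\epsilon^2/\{8\log(1/\delta)\}\ge n^{-2}$. Then Algorithm 1 is $(\epsilon,\delta)$-DP and obeys the bound of Theorem 3.2.*

The next theorem shows that no estimator does substantially better.

**Theorem 3.4.** *In both problems, for all $M\ge1$ and $\sigma\in[0,1]$,*
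$$\mathcal R\gtrsim p_*^{-r}(\log n)^{-2q}.$$
*The logarithm can be dropped if $\rho=\infty$, $\sigma=0$ and $\gamma$ is not an even integer.*

The proof perturbs the model by narrow bumps. It bounds the information about each bump in terms of the shape of the nearest sampling times, using second moments for common shapes and first moments for rare ones. When $\Sigma$ is unknown, we perturb $\Sigma$ and $\beta$ together. To first order, the change is then visible only to a subject who has one measurement far from all the bumps.

### 3.1 Exact Measurements

Let $\nu$ be as in (2). Put $\eta=2\theta-1$ if $1/2<\theta<1$, and $\eta=0$ otherwise. In particular, $\eta=0$ for every integer $\gamma$. Write $\bar\nu=(1+\eta)\nu$.

**Corollary 3.5.** *If $\sigma=0$ and $\eta=0$, then*
$$p_*^{-r}\asymp\underbrace{n^{-\frac r{r+1}}+(\rho n^2)^{-\frac r{r+2}}}_{\text{complete curves}}+\underbrace{(nm^\nu)^{-\frac r{r+1+\nu}}}_{\text{discretization}}+\underbrace{(\rho n^2m^\nu)^{-\frac r{r+2+\nu}}+(\rho n^2m^{\gamma+1})^{-\frac r{r+2+\gamma}}}_{\text{discretization and privacy}}.$$
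*If $\sigma=0$ and $\eta>0$, the same holds after adding*
$$\{n(\rho n)^\eta m^{\bar\nu}\}^{-\frac r{r+1+\bar\nu}}+(\rho n^2m^{\bar\nu})^{-\frac r{r+2-\eta+\bar\nu}}.$$

The added terms describe a phase in which the optimal cluster widens continuously as the budget shrinks. For example, take $\gamma=5/2$, $\alpha=3/2$ and a fixed $M\ge2$. The rate is
$$n^{-4/7}+(\rho n^3)^{-1/4}+(\rho n^2)^{-8/17},$$
and the middle term dominates when $n^{-13/15}\ll\rho\ll n^{-5/7}$. Thus the familiar decomposition into a statistical rate and a privacy cost depending on $\rho n^2$ fails here, although the curves and all errors are Gaussian.

### 3.2 The Value of Precision

**Corollary 3.6.** *Let $m$ be bounded, and allow constants to depend on the bound. If $\eta=0$, then uniformly in $\sigma\in[0,1]$,*
$$p_*^{-r}\asymp n^{-\frac r{r+1+\nu}}+(\sigma/n)^{\frac r{r+1+\gamma}}+(\rho n^2)^{-\frac r{r+2+\gamma}}.$$
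*For any $\eta$, if $\rho\le n^{-(r+\gamma)/(r+\gamma+1)}$, then $p_*^{-r}\asymp(\rho n^2)^{-r/(r+2+\gamma)}$ for all $\sigma\in[0,1]$.*

For $\eta=0$, the sparse phase diagram therefore has three regions.

- *Design region.* The first term dominates, and the measurements are effectively exact. Each additional point lowers $\nu$ until $\nu$ reaches its minimum, which is about $(\gamma+1)/2$.
- *Noise region.* The second term dominates. Halving $\sigma$ has the same effect on it as doubling $n$.
- *Privacy region.* The third term dominates. A better instrument, a few more points and knowledge of the covariance all leave the rate unchanged.

The transition to dense sampling also moves. Let $p_{\rm full}=\min\{n^{1/(r+1)},(\rho n^2)^{1/(r+2)}\}$. Lemma 2.1 and Corollary 3.5, together with monotonicity in $\sigma$, show that $p_*\asymp p_{\rm full}$ exactly when
$$m\gtrsim p_{\rm full}+\sigma^2p_{\rm full}^{\gamma}.$$
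Up to logarithms, the sufficient condition $m\gtrsim p_{\rm full}^\gamma$ of Li and Cai is thus necessary at constant noise. With exact measurements, its $\gamma$-th root suffices.

## 4 Discussion

In sparse designs, precise measurements help because they make a few subjects very informative. Privacy restricts the influence of those same subjects. Formula (3) quantifies this conflict through the choice of a cluster shape.

Several questions remain. We have not determined the powers of $\log n$, and the lower bound is proved for zCDP only. The estimator uses $\sigma$ and the constants in Assumption 1.1, so it is not adaptive. The gain from clusters also requires that sampling times can nearly coincide, and designs with a minimum spacing need a separate analysis.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 2.1

The left inequality follows from $\mathcal D_P\subset\mathcal D_p$. For the right one, take $D\in\mathcal D_p$ and put $D_i'=\max\{D_i,1/\max(P,M)\}$. Then $D'\in\mathcal D_P$ and $D_i\le D_i'\le(p/P)D_i$. Since $q-1+\theta=\min(q,s)$, we have $N(D')\ge N(D)$ and $V(D')\le(p/P)^{2s}V(D)$. Together with $A(P)\le(P/p)A(p)$, this gives the inequality.

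It follows that $\mathcal E$ is continuous and increases from $0$ to $\infty$. The statements about $p_*$ follow from $\mathcal E(1)\lesssim1$ and $\mathcal E(p)\ge p/n$.

For $p\le M$, the only shape has $N=M$ and $V=M^{-2\min(q,s)}$. This is of order $M^{-2s}$, because $q<s$ forces $M<s+1$. Hence $p^\gamma V/N\lesssim1$, which proves the last statement. ∎

### A.2 Proof of Proposition 2.2

The block $P=1$ is immediate. Let $P\ge P_0$ and $\bar V=V(h_1,\dots,h_q)$.

If $P\ge M$, then $G=1$, $\bar N\asymp N(D)$ and $\bar V\asymp V(D)$. If $P<M$, then $q=\lceil s\rceil$, $N(D)=M$, $\bar N\asymp P$, $\bar V\asymp P^{-2s}$ and $P^\gamma/G\lesssim1+P^{\gamma+1}/M$. In both cases,
$$\frac{P^{\gamma+1}(\bar V+\sigma^2/G)}{\bar N}\lesssim v(P),\qquad \frac{P^{\gamma+1}(\bar V+\sigma^2/G)(1+\bar N)}{\bar N^2}\lesssim w(P). \tag{7}$$

*Mean.* For a fixed tuple, $t_{l_0},d_1,\dots,d_q$ are independent and uniform on $\mathbb T$. Moreover, $\int X(t+d)\bar e_j(t)\,dt=X_je_j(d)$. Given $X$, the tuple therefore contributes $h_1\cdots h_q\kappa_jX_j$ in expectation to the sum in (5). This proves part 1.

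*One residual.* Let $q\ge1$. The interpolation error formula gives
$$|\operatorname{res}_{\mathbf l}(e_j)|=d_1\cdots d_q\,\big|e_j[0,d_1,\dots,d_q]\big|,$$
where the brackets denote a divided difference. This divided difference is at most $C|j|^q$. By its recursive definition, it is also at most $C|j|^{q-1}/d_q$. Since $\Sigma\preceq L\Sigma_0$,
$$\mathbb E[\operatorname{res}_{\mathbf l}(X)^2\mid\mathbf t]\lesssim(h_1\cdots h_{q-1})^2\sum_{j\ge1}j^{-1-2(s-q+1)}\min(1,jh_q)^2\lesssim\ell_0\bar V. \tag{8}$$
Here $\ell_0=\ell$ if $s=q$, and $\ell_0=1$ otherwise. The final bound is trivial for $q=0$. Also, $\mathbb E[\operatorname{res}_{\mathbf l}(\xi)^2\mid\mathbf t]\lesssim1$.

*Second moment.* Write $U_j=G^{-1}\sum_g(S_{gj}+\sigma W_{gj})$, where $S_{gj}$ and $W_{gj}$ are the contributions of $X$ and $\xi$ in group $g$. Expand $\mathbb E|S_{gj}|^2$ over pairs of tuples. Disjoint tuples are independent given $X$, so together they contribute at most $\mathbb E|X_j|^2\lesssim P^{-\gamma}$.

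Now condition on one tuple being a cluster. Any cluster sharing an index with it lies within distance $C/\mu$ of it. The number of other points of the group in that arc is binomial with bounded mean, so it has bounded moments. Hence the expected number of intersecting pairs of clusters is $O(\bar N)$. By (8) and Cauchy–Schwarz,
$$\mathbb E|S_{gj}|^2\lesssim P^{-\gamma}+\ell_0\bar V/\bar N.$$
In the same way, $\mathbb E|W_{gj}|^2\lesssim1/\bar N$. Given $\mathbf t$, the $W_{gj}$ are centered and independent over $g$. Therefore
$$\mathbb E|U_j|^2\lesssim P^{-\gamma}+\ell_0(\bar V+\sigma^2/G)/\bar N.$$
Summing over the block and using (7) proves part 2.

*Tail.* With probability at least $1-n^{-6}$, every group has the following two properties.

- Each arc of length $1/\mu$ contains at most $C\ell$ of its points.
- It has no family of $C(\bar N+\ell)$ pairwise disjoint clusters.

The first follows from a binomial tail bound. For the second, the expected number of families of $k$ disjoint clusters is at most $\bar N^k/k!$, as in Erdős and Tetali [1990]. The union bounds involve $O(G\mu)\le n^C$ events.

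On this event, each point belongs to $O(\ell^q)$ clusters. Every cluster meets a maximal disjoint family, so a group has $O(\ell^{q+1}(1+\bar N))$ clusters. Also, each arc of length $1/P$ contains the point $t_{l_0}$ of $O(\ell^{q+1})$ clusters of the group.

We use the large sieve inequality [Montgomery, 1978] in the following form. If each arc of length $1/P$ contains at most $K$ of the points $x_i$, counted with multiplicity, then
$$\sum_{|j|<2P}\Big|\sum_ia_i\bar e_j(x_i)\Big|^2\le CKP\sum_i|a_i|^2.$$
This follows from the usual form by splitting the points into $O(K)$ families that are $1/P$-separated. Together with (8), it gives
$$\mathbb E\Big[\sum_{j\in\mathcal J_P}|S_{gj}|^2\,\Big|\,\mathbf t\Big]\lesssim\ell^{2q+3}P\bar V(1+\bar N)/\bar N^2.$$
The same bound holds for $W_{gj}$, with $1$ in place of $\bar V$. By (7), $\mathbb E[\|U^P\|_\gamma^2\mid\mathbf t]\lesssim\ell^{2q+3}w(P)$.

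Given $\mathbf t$, the vector $U^P$ is centered Gaussian. Its squared norm therefore exceeds $C\ell$ times its conditional mean with probability at most $n^{-6}$. This proves part 3. ∎

### A.3 Proof of Proposition 3.1

Adding $N(0,\Delta^2I/(2\rho'))$ to a statistic of Euclidean sensitivity $\Delta$ is $\rho'$-zCDP. Budgets add under composition and are preserved by post-processing [Bun and Steinke, 2016].

Suppose a record in batch $k$ is replaced. The earlier rounds are unaffected. In round $k$, each of the $J$ block averages has sensitivity $2c_P/n_k$ and so uses budget $\rho/J$. The later rounds are post-processing based on unchanged records. ∎

### A.4 Proof of Theorem 3.2

First run the algorithm with the same noise but without clipping. Since $\alpha>1$, the functions in $\mathcal K$ are uniformly bounded. Given the past and $\mathbf t$, the pair $(Y,U^P)$ is therefore centered Gaussian with $\operatorname{Var}Y\le C$. The Gaussian fourth-moment formula gives $\mathbb E\|YU^P\|_\gamma^2\lesssim\mathbb E\|U^P\|_\gamma^2$.

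Given the past and $X$, the variables $Y$ and $U^P$ are independent. By Proposition 2.2, in both problems,
$$\mathbb E[H_k\mid b_{k-1}]=\Pi\Sigma(\beta-b_{k-1}).$$
By (6) and Lemma 2.1,
$$\mathbb E\big\|H_k-\mathbb E[H_k\mid b_{k-1}]\big\|_\gamma^2\lesssim\sum_P\Big(\frac{\ell_0v(P)}{n_k}+\frac{JPc_P^2}{\rho n_k^2}\Big)\lesssim(T-k+1)^4\ell^{2q+6}\mathcal E(p).$$

On the range of $\Pi$, the operator $I-L^{-1}\Sigma_0^{-1}\Pi\Sigma$ is self-adjoint for $\|\cdot\|_{-\gamma}$ and has spectrum in $[0,1-L^{-2}]$. Moreover, $\Pi\beta\in\mathcal K$ and
$$\|L^{-1}\Sigma_0^{-1}\Pi\Sigma(\beta-\Pi\beta)\|_{-\gamma}\le\|\beta-\Pi\beta\|_{-\gamma}\le Rp^{-r/2}.$$
Projection onto $\mathcal K$ is a contraction, and $\|\Sigma_0^{-1}H\|_{-\gamma}=\|H\|_\gamma$. Hence $a_k=(\mathbb E\|b_k-\Pi\beta\|_{-\gamma}^2)^{1/2}$ satisfies
$$a_k\le(1-L^{-2})a_{k-1}+Rp^{-r/2}+C(T-k+1)^2\{\ell^{2q+6}\mathcal E(p)\}^{1/2}.$$
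Iterating gives
$$a_T^2\lesssim n^{-2}+p^{-r}+\ell^{2q+6}\mathcal E(p)\lesssim\ell^{2q+6}p_*^{-r}.$$

By part 3 of Proposition 2.2 and the Gaussian tail of $Y$, with probability at least $1-n^{-2}$ no vector in this run exceeds its clipping radius. The clipped and unclipped runs then coincide. The loss is bounded on $\mathcal K$, so clipping adds $O(n^{-2})$ to the risk.

If $\rho=\infty$, the only logarithm in the argument is $\ell_0$. ∎

## Appendix B: Proof of Theorem 3.4

### B.1 A Score Inequality

**Lemma B.1.** *Consider a regular parametric model for one record, indexed by $\vartheta\in[-a,a]^P$. Suppose that for each $\vartheta$ the score is a sum $S'+S''$ of centered vectors such that*
$$\mathbb E\langle x,S'\rangle^2\le W_2|x|^2\quad\text{for all }x,\qquad \max_k\mathbb E|S_k''|\le W_1.$$
*Then every $\rho$-zCDP estimator based on $n$ records satisfies*
$$\sup_\vartheta\mathbb E|\hat\vartheta-\vartheta|^2\gtrsim\min\Big\{Pa^2,\ \frac{A(P)}{W_2},\ \frac P{\rho n^2W_1^2}\Big\}.$$
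*If $S''=0$, the last term is omitted and $\rho=\infty$ is allowed.*

Here "regular" means that expectations of bounded statistics may be differentiated under the integral sign.

*Proof.* We may assume that $\hat\vartheta$ lies in the cube. Fix $\vartheta$, denote the records by $Z_i$, and let $\Xi=\mathbb E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top$. Then
$$\operatorname{div}_\vartheta\mathbb E\hat\vartheta=\sum_i\mathbb E\langle\hat\vartheta-\vartheta,S'(Z_i)+S''(Z_i)\rangle. \tag{9}$$

The Rényi bound of order two and the joint convexity of $\chi^2$ show that the law of $\hat\vartheta$ given $Z_i=z$ has $\chi^2$-divergence at most $e^{2\rho}-1\le7\rho$ from its marginal law. For any centered vector $S(Z_i)$, conditioning on $Z_i$ and applying Cauchy–Schwarz therefore gives
$$\mathbb E\langle\hat\vartheta-\vartheta,S(Z_i)\rangle\le\sqrt{7\rho}\;\mathbb E\sqrt{S^\top\Xi S}.$$
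For $S'$, the last expectation is at most $\sqrt{W_2\operatorname{tr}\Xi}$. For $S''$, it is at most $\sum_k\mathbb E|S_k''|\sqrt{\Xi_{kk}}\le W_1\sqrt{P\operatorname{tr}\Xi}$. Without using privacy, independence also bounds the total contribution of $S'$ to (9) by $\sqrt{nPW_2\operatorname{tr}\Xi}$.

Now use the prior density $\prod_ka^{-1}\cos^2(\pi\vartheta_k/2a)$, which has Fisher information $\pi^2/a^2$ in each coordinate. Let $\bar e$ be the average risk. Integration by parts shows that the prior mean of (9) is at least $P-\pi\sqrt{P\bar e}/a$. Hence
$$P\le\sqrt{\bar e}\,\Big\{\pi\sqrt P/a+\sqrt{W_2\min(nP,7\rho n^2)}+W_1\sqrt{7\rho n^2P}\Big\}.\qquad∎$$

### B.2 The Submodel

Let $\Delta_xf=f(\cdot+x)-f$. For $b>0$ and an integer $K>b/2$, Parseval's identity gives
$$\|f\|_b^2\asymp\|f\|_0^2+\int_0^1\|\Delta_x^Kf\|_0^2\,x^{-b-1}\,dx. \tag{10}$$
This has two consequences.

- **(S1)** If $f$ is supported in an arc of radius $d$ and $|f^{(i)}|\le Fd^{-i}$ for $i\le K$, then $\|f\|_b^2\lesssim F^2d^{1-b}$. Indeed, $\|\Delta_x^Kf\|_0^2\lesssim F^2d\min(1,x/d)^{2K}$.
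- **(S2)** If each point lies in a bounded number of the supports of functions $\phi_k$, then $\|\sum\phi_k\|_b^2\lesssim\sum\|\phi_k\|_b^2$. Indeed, the supports of the $\Delta_x^K\phi_k$ also have bounded overlap.

Let $P=\lceil p_*\rceil$, $h=1/(32P)$ and $x_k=k/(4P)$ for $k=1,\dots,P$. Fix a nonzero $\psi\in C_c^\infty(-1,1)$ with $\int\psi=0$, and put $\psi_k=h^s\psi((\cdot-x_k)/h)$. For $f=\sum\vartheta_k\psi_k$,
$$\|f\|_\gamma\asymp|\vartheta|,\qquad \|f\|_{\gamma+r}^2\lesssim P^r|\vartheta|^2,\qquad \|f\|_0^2\asymp P^{-\gamma}|\vartheta|^2. \tag{11}$$
The last relation is immediate, and the other upper bounds follow from (S1) and (S2). For the lower bound on $\|f\|_\gamma$, restrict (10) to $x\le h/K$. There the $\Delta_x^K\psi_k$ have disjoint supports, and by scaling each contributes a fixed positive multiple of $\vartheta_k^2$.

Let $\beta_0$ be the constant $R/2$. Fix a smooth $u$ supported in $[1/2,3/4]$ with $\langle u,\beta_0\rangle=1$. Put $\chi=1$ for unknown covariance and $\chi=0$ for known covariance. For $\vartheta\in[-a,a]^P$, where $Pa^2=cP^{-r}$, define
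$$\beta_\vartheta=\beta_0-\Sigma_0^{-1}f,\qquad \Sigma_\vartheta=\Sigma_0+\chi(u\otimes f+f\otimes u).$$
We have $\|\Sigma_0^{-1}f\|_\alpha=\|f\|_{\gamma+r}$, and the perturbation of $\Sigma_0$ has relative norm at most $2\|u\|_\gamma\|f\|_\gamma$. By (11), Assumption 1.1 holds if $c$ is small.

Projecting an estimator onto the convex set $\{\beta_\vartheta\}$ in the norm $\|\cdot\|_{-\gamma}$ shows that it suffices to bound $\mathbb E|\hat\vartheta-\vartheta|^2$ from below.

Since $\int f=0$, direct calculation gives
$$\operatorname{Cov}(X(\cdot),y)=\beta_0-(1-\chi)f-\chi\{\|f\|_\gamma^2u+\langle u,f\rangle_\gamma f\},$$
$$\operatorname{Var}y=1+\beta_0^2+(1-2\chi)\|f\|_\gamma^2+2\chi\|f\|_\gamma^2\langle u,f\rangle_\gamma. \tag{12}$$

Let $K_0$ be the kernel of $\Sigma_0$, and put $Q=(K_0(t_l,t_{l'}))_{l,l'}+\sigma^2I$. This matrix is almost surely invertible. For a function $\phi$, let $\phi_{\mathbf t}$ be its vector of values at the sampling times, and let $\|\phi\|_{\mathbf t}^2=\phi_{\mathbf t}^\top Q^{-1}\phi_{\mathbf t}$. Since $K_0$ is the reproducing kernel for $\|\cdot\|_\gamma$,
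$$\|\phi\|_{\mathbf t}\le\|\tilde\phi\|_\gamma\ \text{ whenever }\tilde\phi_{\mathbf t}=\phi_{\mathbf t},\qquad \|\phi\|_{\mathbf t}\le|\phi_{\mathbf t}|/\sigma. \tag{13}$$

Given $\mathbf t$, the vector $\zeta=(z,y)$ is centered Gaussian. Its covariance $\Gamma$ satisfies $\Gamma\succeq c\operatorname{diag}(Q,1)$. This is because $\operatorname{Cov}(z\mid\mathbf t)\succeq Q/L$, while $y$ has bounded variance and contains the independent error $\varepsilon$.

For a symmetric matrix $E$, put
$$S[E]=\tfrac12\{\zeta^\top\Gamma^{-1}E\Gamma^{-1}\zeta-\operatorname{tr}(\Gamma^{-1}E)\}.$$
Given $\mathbf t$, this variable is centered with variance $\frac12\|\Gamma^{-1/2}E\Gamma^{-1/2}\|_F^2$. The $k$-th coordinate of the score is $S[\partial_k\Gamma]$.

The derivative of $\Gamma$ with respect to $f$, in the direction $\phi$, is $E_1(\phi)+E_2(\phi)$. Here
$$E_1(\phi)=\begin{pmatrix}\chi(u_{\mathbf t}\phi_{\mathbf t}^\top+\phi_{\mathbf t}u_{\mathbf t}^\top)&-(1-\chi)\phi_{\mathbf t}\\-(1-\chi)\phi_{\mathbf t}^\top&0\end{pmatrix},$$
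and $E_2(\phi)$ comes from the quadratic and cubic terms in (12). Those terms have derivatives of size $O(\|f\|_\gamma\|\phi\|_\gamma)$, in $\|\cdot\|_\gamma$ for the covariance function and in absolute value for the variance.

Let $\mathcal G$ be the sure event if $\chi=0$. If $\chi=1$, let it be the event that some $t_l$ lies in $[1/2,3/4]$. Then $E_1=0$ outside $\mathcal G$, and
$$\mathbb E\big[S[E_1(\phi)]^2\mid\mathbf t\big]\lesssim1_{\mathcal G}\|\phi\|_{\mathbf t}^2,\qquad \mathbb E\big[S[E_2(\phi)]^2\mid\mathbf t\big]\lesssim P^{-r}\|\phi\|_\gamma^2. \tag{14}$$
In particular, the conditional information is bounded uniformly in $\mathbf t$ and $\vartheta$, so the model is regular. On $\mathcal G$, at most $M$ sampling times lie at distance less than $1/4$ from any $x_k$.

### B.3 The Information in One Design

Suppose $P\ge M$. For a given $k$, let $d_0\le d_1\le\cdots$ be the distances from $x_k$ to the sampling times, with $d_i=\infty$ for $i\ge m$. Let $o_k$ be the number of these distances that are less than $h$.

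Define a shape $D^k\in\mathcal D_P$ by letting $D_i^k$ be the largest of $1/P,2/P,4/P,\dots$ that does not exceed $\min\{\max(d_i,1/P),1/M\}$. There are $O(\ell^q)$ possible shapes.

**Lemma B.2.** *Put $\omega_k^2=o_kP^{-2s}/\{V(D^k)+\sigma^2\}$. Almost surely on $\mathcal G$, for all real $b_1,\dots,b_P$,*
$$\Big\|\sum_kb_k\psi_k\Big\|_{\mathbf t}^2\lesssim\sum_kb_k^2\omega_k^2. \tag{15}$$
*Moreover, $\mathbb E[o_k1\{D^k=D\}]\lesssim N(D)/P$ for each possible shape $D$.*

*Proof.* Indices with $o_k=0$ do not contribute to (15). The sum over indices with $V(D^k)\le\sigma^2$ is handled by the second bound in (13), since the $\psi_k$ have disjoint supports and height $O(P^{-s})$.

For each remaining index, we construct a function $\tilde\psi_k$ that agrees with $\psi_k$ at the sampling times and satisfies
$$\|\tilde\psi_k\|_\gamma^2\lesssim h^{2s}/V(D^k). \tag{16}$$
The supports will have bounded overlap, so that (13) and (S2) give (15). Let $\bar q=\lceil s\rceil$ and $d=\min(d_{\bar q},1/4)$.

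*Case $d\le2h$.* At least $\bar q+1$ times lie within $2h$ of $x_k$. Hence $q=\bar q$, every $D_i^k$ equals $1/P$, and $V(D^k)=P^{-2s}$. Take $\tilde\psi_k=\psi_k$.

*Case $d>2h$.* Let $I_k$ be the open arc of radius $d$ about $x_k$. Denote the sampling times in it by $\tau_0,\dots,\tau_j$, in order of distance from $x_k$. Then $j\le\min(\bar q,M)-1$.

Let $g$ be the polynomial of degree at most $j$ that interpolates $\psi_k$ at these points. Put $\tilde\psi_k=g\,\varphi((\cdot-x_k)/d)$, where $\varphi\in C_c^\infty(-1,1)$ equals one on $[-1/2,1/2]$. At nodes farther than $d/2$ from $x_k$, both $g$ and $\psi_k$ vanish. Thus $\tilde\psi_k$ agrees with $\psi_k$ at every sampling time.

Write $\bar d_i=\max(d_i,h)$. We claim that
$$|\psi_k[\tau_0,\dots,\tau_i]|\lesssim h^s/(\bar d_1\cdots\bar d_i),\qquad i\le j.$$
Let $\tau_0,\dots,\tau_{i'}$ be those of $\tau_0,\dots,\tau_i$ that lie within $2h$ of $x_k$, and let $\Omega(t)=\prod_{i'<l\le i}(t-\tau_l)$. Since $\psi_k$ vanishes at the other nodes, the divided difference equals $(\psi_k/\Omega)[\tau_0,\dots,\tau_{i'}]$. On the support of $\psi_k$ we have $|t-\tau_l|\ge d_l/2\ge h$ for $l>i'$. The derivative of order $i'$ of $\psi_k/\Omega$ is therefore $O(h^{s-i'}/\prod_{i'<l\le i}d_l)$, which proves the claim.

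Newton's formula for $g$ and (S1) now give
$$\|\tilde\psi_k\|_\gamma\lesssim h^sd^{-s}\prod_{i=1}^j(d/\bar d_i).$$
We always have $D_i^k\lesssim\bar d_i$. There are two possibilities.

- If $q=\bar q$, then $j\le q-1$ and $D_i^k\lesssim d$ for all $i$. The bound is at most $Ch^sd^{-\theta}/(D_1^k\cdots D_{q-1}^k)$.
- If $q<\bar q$, then $M=q+1$, $\theta=1$, $d=1/4$ and $j\le q$. The bound is at most $Ch^s/(D_1^k\cdots D_q^k)$.

Both give (16).

*Overlap.* The supports in the first case are disjoint. In the second case, suppose $t\in I_k$. The arc from $t$ to $\tau_0$ lies in $I_k$, so $\tau_0$ is among the $\bar q$ sampling times nearest to $t$ on one of its two sides. Different indices $k$ have different points $\tau_0$, because $o_k\geq1$. Hence $t$ lies in at most $2\bar q$ of the arcs $I_k$.

*Expectation.* Let $i_0$ be the number of indices $i$ with $2D_i\le1/M$. If $D^k=D$, then $d_i<2D_i$ for $i\le i_0$. So $o_k1\{D^k=D\}$ is at most the number of tuples of distinct sampling times that lie within $h,2D_1,\dots,2D_{i_0}$ of $x_k$, respectively. The expected number of such tuples is at most $2mh\prod_{i\le i_0}4mD_i$. This is $O(N(D)/P)$, because $m\le2M$ and $MD_i>1/2$ for $i>i_0$. ∎

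### B.4 Completion of the Proof

First take $S''=0$ in Lemma B.1. By (11), (13) and (14), we may take
$$W_2\lesssim\min\{1,M/(\sigma^2P^\gamma)\}.$$
The term $P^{-r}$ is absorbed here because $r\ge\gamma$ and $\sigma\le1$. Hence
$$\mathcal R\gtrsim\min\{P^{-r},A(P)(1+\sigma^2P^\gamma/M)\}. \tag{17}$$
By Lemma 2.1, this proves the theorem when $P<M$.

Now let $P\ge M$. Put
$$\mathcal E_0=\min_{D\in\mathcal D_P}\mathcal E(P,D),\qquad \iota(D)=\frac{N(D)}{P^\gamma\{V(D)+\sigma^2\}}.$$
Lemma B.2 and the inequality $\sqrt{o_k}\le o_k$ give
$$\mathbb E[\omega_k^21\{D^k=D\}]\lesssim\iota(D),\qquad \mathbb E[\omega_k1\{D^k=D\}]\lesssim\sqrt{\iota(D)N(D)/P}.$$
Call $D$ *rare* if $P^2/\{\rho n^2N(D)\}>A(P)$, and *common* otherwise. Since $\mathcal E_0\le\mathcal E(P,D)$,
$$\iota(D)\le\frac{2A(P)}{\mathcal E_0}\quad\text{for common }D,\qquad \frac{\iota(D)N(D)}P\le\frac{2P}{\rho n^2\mathcal E_0}\quad\text{for rare }D.$$

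Let $S_k''=S[E_1(\psi_k)]\,1\{D^k\text{ is rare}\}$, and let $S'$ be the rest of the score. Both are centered, because the shapes depend only on $\mathbf t$. For $S'$, apply (14) and (15) with the coefficients of the rare indices set to zero. For $S''$, apply them to one $\psi_k$ at a time. Summing over shapes gives
$$W_2\lesssim\sum_{D\text{ common}}\iota(D)+P^{-r}\lesssim\frac{\ell^qA(P)}{\mathcal E_0},\qquad W_1^2\lesssim\frac{\ell^{2q}P}{\rho n^2\mathcal E_0}.$$
To absorb $P^{-r}$ we used $\mathcal E_0\le4P^\gamma A(P)$, which follows by taking every $D_i=1/M$.

Lemma B.1 gives $\mathcal R\gtrsim\min(P^{-r},\ell^{-2q}\mathcal E_0)$. Combining this with (17), (4) and $P\asymp p_*$ proves the bound.

Finally, suppose $\rho=\infty$ and $\sigma=0$. Then all shapes are common, and $\iota(D)$ is proportional to $(D_1\cdots D_{q-1})^{-1}D_q^{1-2\theta}$. If $\gamma$ is not an even integer, then $\theta\ne1/2$, so the sum over dyadic shapes is geometric in each coordinate. It is at most $C\max_{\mathcal D_P}\iota=CA(P)/\mathcal E_0$, and no logarithm is lost. ∎

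## Appendix C: Proofs of the Explicit Rates

Suppose that $\mathcal E(p)$ is equivalent, for $p\ge c$, to a finite sum of terms $a_ip^{k_i}$ with $k_i>0$. Then (4) gives
$$p_*^{-r}\asymp\sum_ia_i^{r/(r+k_i)}.$$
It therefore suffices to expand $\mathcal E$ in this form.

### C.1 Proof of Corollary 3.5

Let $p\ge M$ and $\Lambda=(p/M)^\nu$. We show that
$$\mathcal E(p)\asymp\Lambda A(p)\Big(1+\frac\Lambda{p+\rho n}\Big)^{\eta}+\frac{p^{\gamma+2}}{\rho n^2M^{\gamma+1}}. \tag{18}$$
For $q=0$ this is immediate, so let $q\ge1$. Both $V/N$ and $V/N^2$ are nondecreasing in $D_1,\dots,D_{q-1}$, so we set these equal to $1/p$. Write $D_q=x/p$ with $1\le x\le p/M$. Then
$$\mathcal E(p,D)=HA(p)x^{2\theta-1}+H\frac{p(p/M)^{q+1}}{\rho n^2}x^{2\theta-2},\qquad H=p^{2(s-q)_+}(p/M)^{q+1}.$$
Recall that $M$ is bounded if $q<s$. The second term is smallest at $x=p/M$, where it has the order of the last term of (18). There are three cases.

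- If $\theta\le1/2$, then $x=p/M$ minimizes both terms. Here $\nu=q+2\theta$ and $Hx^{2\theta-1}=\Lambda$.
- If $\theta=1$, then $x=1$ minimizes both terms. Here $\nu=\gamma-q$ and $H\asymp\Lambda$.
- If $1/2<\theta<1$, then $\nu=q+1$ and $H=\Lambda$. The sum equals $\Lambda A(p)(x^\eta+x_0x^{\eta-1})$, where $x_0=\Lambda/(p+\rho n)$. The bracket is at least $\max\{1,x_0^\eta,x_0(p/M)^{\eta-1}\}$. This order is attained at the point of $[1,p/M]$ nearest to $x_0$.

This proves (18). Next,
$$\frac{\Lambda^{1+\eta}A(p)}{(p+\rho n)^\eta}\asymp\frac{p^{1+\bar\nu}}{n(\rho n)^\eta M^{\bar\nu}}+\frac{p^{2-\eta+\bar\nu}}{\rho n^2M^{\bar\nu}}.$$
For $c\le p\le M$, all the resulting terms are $O(A(p))$, and $\mathcal E(p)\asymp A(p)$. Adding $A(p)$ therefore gives an expansion valid for all $p\ge c$. Since $M\asymp m$, the corollary follows. ∎

### C.2 Proof of Corollary 3.6

For bounded $m$ we have $V(D)\gtrsim N(D)^2$, and hence $(V+\sigma^2)/N\gtrsim\sigma$. Together with (18) and monotonicity in $\sigma$, this gives
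$$\mathcal E(p)\gtrsim\frac{p^{\nu+1}}n+\frac{\sigma p^{\gamma+1}}n+\frac{p^{\gamma+2}}{\rho n^2}. \tag{19}$$

Suppose $\eta=0$. Consider all shapes if $\theta=1$, and those with $D_q=1/M$ if $\theta\le1/2$. On this family $V\asymp N^2$, and $N$ ranges over an interval whose endpoints have orders $p^{\nu-\gamma}$ and $1$. Choosing $N\asymp\sigma+p^{\nu-\gamma}$ attains (19), which proves the first statement.

For any $\eta$, taking every $D_i=1/M$ gives $\mathcal E(p)\lesssim p^\gamma A(p)$. Hence
$$(\rho n^2)^{-\frac r{r+2+\gamma}}\lesssim p_*^{-r}\lesssim n^{-\frac r{r+1+\gamma}}+(\rho n^2)^{-\frac r{r+2+\gamma}}.$$
The last term dominates when $\rho\le n^{-(r+\gamma)/(r+\gamma+1)}$. ∎
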